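# Coresets for One Trained Model: Rational Degree, Early Stopping, and Halphen's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension $d$, one ridge fit can be reproduced from $d+1$ weighted examples, whereas an entire ridge path or gradient flow needs about $d^2/2$. We study the cost of reproducing a single model trained by a general spectral filter, and show that it is governed by rational approximation. An analytic filter has exact coresets of linear size if and only if it is rational. For degree $q$, the worst-case size is $qd-O(q^2)$. Thus the last iterate of $q$ gradient steps costs asymptotically as much as the whole run, and gradient flow at one stopping time needs $\Theta(d^2)$ rows. For smooth increasing filters, the optimal error with about $qd$ rows is the best rational approximation error of degree $q$, raised to the power $1+o(1)$. For early-stopped gradient flow, accuracy $\varepsilon$ costs $\Theta(d\min\{d,\log(1/\varepsilon)\})$ rows, even if the stopping time may be retuned. With the time fixed, the sharp size as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(d)$ is $(1+o(1))\,d\log(1/\varepsilon)/\log 9.28903\ldots$.

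## 1 Introduction

Training is usually stopped before the loss is minimized. How many weighted examples are needed to make the same procedure return the same model? For a minimizer, the first-order condition gives $d$ linear equations in the weights, and Carathéodory's theorem applies. An early-stopped model also has only $d$ coordinates, but the equations that determine it are nonlinear in the weights.

Hanneke et al. [2] proved that a least-squares fit needs at most $2d$ rows. Matching all moments uses $d(d+3)/2+1$ rows and preserves every spectral learner [3]. Mantis Discovery [1] showed that this quadratic count is necessary for the whole ridge path and for the whole gradient flow. That argument recovers the covariance from a curve of models, so it gives no information about one point on the curve. Spectral sparsifiers preserve the objective to relative accuracy $\varepsilon$ with $O(d/\varepsilon^2)$ rows [4, 5]. Since early stopping is statistically close to ridge regression [12], one might expect $O(d)$ rows to reproduce one stopped model exactly.

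Theorem 3.1 shows that they do not. The exact size has order $d\min\{q,d\}$, where $q$ is the degree of the learner's filter as a rational function, and the leading constant is one for fixed $q$. Theorem 3.2 is the quantitative version: it bounds the optimal error above and below by the error of best rational approximation. Corollary 3.3 deduces the sharp rate for early stopping, which is about $1.03\,d$ rows per decimal digit.

The lower bounds cannot come from counting equations, because the output has only $d$ coordinates. Section 4 instead builds datasets on which a second-order effect forces a sum of about $(q-1)d$ squares to vanish. Theorem 5.1 shows that the obstruction survives when the weights need not sum to one. Proposition 5.2 shows that for logistic loss no bound in terms of $d$ is possible.

**Prior work and techniques.** The upper bounds combine known tools: exactness of rational Krylov spaces [13], sparsification under linear constraints [6, 7], and column selection [8]. Proposition 2.1 is a finite form of the Krylov condition in [1]. Gradient matching [9] and bilevel selection [10] are practical approaches to related selection problems. Our main contribution is the lower bound. It uses the relation between Löwner matrices and rational degree [14], Hankel singular values [15–17], and maximal-volume submatrices [19]. The device of making the full weighting an optimum of a design problem is suggested by the equivalence theorem of Kiefer and Wolfowitz [20]. We know of no earlier superlinear lower bound for reproducing one output of these learners.

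## 2 Spectral learners and weighted subsets

A dataset has finitely many rows $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and positive weights $p_i$ summing to one. For $a\ge0$, write

$$H_a=\sum_i a_ix_ix_i^\top,\qquad b_a=\sum_i a_iy_ix_i,\qquad \|y\|_a^2=\sum_i a_iy_i^2 .$$

Put $H=H_p$ and $b=b_p$, and assume $H\succ0$ and $y\ne0$. A *filter* is a nonconstant smooth function $\psi:[0,\infty)\to\mathbb R$ with $\psi(0)=0$. Its spectral learner [11] returns

$$w_a=\psi(H_a)H_a^+b_a .$$

Ridge regression has $\psi(\lambda)=\lambda/(\lambda+\lambda_0)$. Gradient flow from zero, stopped at time $\tau$, has $\psi(\lambda)=1-e^{-\tau\lambda}$. Running $q$ gradient steps from zero, with prescribed nonzero step sizes and any prescribed momentum, gives a polynomial of degree $q$.

We measure the discrepancy of the predictions on the full data:

$$\operatorname{err}(a)=\|H^{1/2}(w_a-w_p)\|\,/\,\|y\|_p .$$

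Except in Theorem 5.1, weights are normalized by $\sum_i a_i=1$, as in [2]. Define

$$\mathcal E_\psi(d,n)=\sup_{\text{datasets}}\ \inf_{|\operatorname{supp}a|\le n}\operatorname{err}(a).$$

Let $n_\psi(d,\varepsilon)$ be the least $n$ such that every dataset has a weighting on at most $n$ rows with error at most $\varepsilon$. The inner infimum is continuous in $p$. Approximating $p$ by rationals and repeating rows therefore transfers our lower bounds to uniformly weighted data.

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Set $\deg\psi=\infty$ when $\psi$ is not rational.

**Proposition 2.1 (Rational filters).** *If $\deg\psi\le q$, there are $qd$ affine equations in $a$, satisfied by $p$, that imply $w_a=w_p$.*

*Proof.* Write $\psi(\lambda)=\lambda P(\lambda)/D(\lambda)$, where $\deg P<q$, $\deg D\le q$, and $D$ has no zero on $[0,\infty)$. Let $D_q$ be the coefficient of $\lambda^q$ in $D$, and put $v_j=H^jD(H)^{-1}b$. Impose

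$$(H_a-H)v_j=0\quad(0\le j\le q-2),\qquad D_q(H_a-H)v_{q-1}=b_a-b .$$

Then $H_a^jv_0=v_j$ for $j<q$, and $D(H_a)v_0=b_a$. Hence $w_a=P(H_a)v_0=P(H)v_0=w_p$. □

## 3 How many rows does one model need?

Proposition 2.1 preserves $q$ intermediate vectors in order to preserve one output. In the worst case almost none of this effort can be saved.

**Theorem 3.1 (Exact reproduction).** *Let $\psi$ be a real-analytic filter. If $\deg\psi=q$ with $2\le q\le d/3$, then*

$$q(d-3q+3)\ \le\ n_\psi(d,0)\ \le\ qd+1 .\tag{1}$$

*The lower bound also holds whenever $\deg\psi>q$. In particular, if $d\ge6$ and $\deg\psi>d/6$, then*

$$\frac{d^2}{12}\ <\ n_\psi(d,0)\ \le\ \frac{d(d+3)}2+1 .\tag{2}$$

The datasets in the lower bound have noiseless labels. On them, any $d$ independent rows recover the least-squares solution, yet the early-stopped model requires every row.

### 3.1 Approximate reproduction

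Call a filter *regular* if $\psi'>0$ on $(0,\infty)$ and

$$G(t)=\psi\Big(\frac{1+t}{1-t}\Big)$$

extends to a $C^\infty$ function on $[-1,1]$. Examples are gradient flow, gradient flow with weight decay or time averaging, and iterated ridge regression. Let

$$\rho_q=\inf_{\deg\varphi\le q}\ \sup_{\lambda\ge0}|\psi(\lambda)-\varphi(\lambda)|,$$

where $\varphi$ ranges over real rational functions.

**Theorem 3.2 (Coreset error and rational approximation).** *Let $\psi$ be regular and $\theta>0$. There are an absolute constant $C$ and a constant $c=c(\psi,\theta)>0$ such that, for all $q\ge1$,*

$$\mathcal E_\psi\big(d,\,(q+2)d+2\big)\le C\sqrt q\,\rho_q\qquad(d\ge1),\tag{3}$$

$$\mathcal E_\psi\big(d,\,q(d-3q)\big)\ge c\,\rho_q^{\,1+\theta}\qquad(d\ge3q+3).\tag{4}$$

Neither constant depends on the dimension or on the number of observations. Appendix C proves Theorems 3.1 and 3.2.

### 3.2 Early stopping

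Gonchar and Rakhmanov [18] proved that the errors of best rational approximation to $e^{-\lambda}$ on $[0,\infty)$ satisfy $\rho_q^{1/q}\to1/\omega$, where $\omega=9.28903\ldots$. The number $1/\omega$ is Halphen's constant.

**Corollary 3.3 (Gradient flow at one time).** *Let $\psi(\lambda)=1-e^{-\tau\lambda}$ with $\tau>0$. If $\varepsilon\to0$ and $\log(1/\varepsilon)/d\to0$, then*

$$n_\psi(d,\varepsilon)=(1+o(1))\,\frac{d\log(1/\varepsilon)}{\log\omega}.\tag{5}$$

*For an absolute $\varepsilon_0>0$, all $d\ge12$, and all $0\le\varepsilon\le\varepsilon_0$,*

$$n_\psi(d,\varepsilon)=\Theta\big(d\min\{d,\log(1/\varepsilon)\}\big).\tag{6}$$

*Proof.* Rescaling the features reduces to $\tau=1$. Put $L=\log_\omega(1/\varepsilon)$ and fix $\theta\in(0,1)$. For small $\varepsilon$, the right side of (3) is below $\varepsilon$ at $q=\lceil(1+\theta)L\rceil$, and the right side of (4) exceeds $\varepsilon$ at $q=\lfloor(1-\theta)L\rfloor$. This gives (5). For the lower bound in (6), take $q=\lfloor\min\{d/12,L/2\}\rfloor$ and $\theta=1/2$. For the upper bound, use the smaller of (3) and moment matching. □

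| What is reproduced | Worst-case number of rows | Source |
|---|---|---|
| One ridge fit, exactly | at most $d+1$ | Carathéodory |
| Last iterate of $q$ gradient steps, exactly | $qd-O(q^2)$ | Theorem 3.1 |
| Gradient flow at one time, error $\varepsilon$ | $(1+o(1))\,d\log_\omega(1/\varepsilon)$ | Corollary 3.3 |
| Gradient flow at one time, exactly | $\Theta(d^2)$ | Theorem 3.1 |
| Gradient flow at all times, exactly | $d(d+3)/2+1$ | [1] |

Table 1: Sizes for normalized weights. The third line holds in the regime of (5).

## 4 Datasets with no removable row

For a smooth function $\varphi$, let $\varphi[\lambda,\mu]=(\varphi(\lambda)-\varphi(\mu))/(\lambda-\mu)$, extended continuously to the diagonal. Put $\chi=\psi[\,\cdot\,,1]$. The construction uses the filter only through the following data.

**Definition 4.1 (Test system).** Let $k,\ell\ge1$, $0<\sigma\le1$, and $K\ge\max\{k,\ell,2\}$. A *$(k,\ell,\sigma,K)$-system* consists of nodes $\lambda_1,\dots,\lambda_k,\mu_1,\dots,\mu_\ell\in[1/K,K]$, coefficients $|\beta_{jl}|\le K$, and functions $h_1,\dots,h_\ell$. Let $\Omega$ be the set of nonnegative numbers within $1/K$ of $[0,1]$ or of a node. We require

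$$F_l:=\sum_{j=1}^k\beta_{jl}\,\psi[\,\cdot\,,\lambda_j]=\sigma\,(\psi-\psi(1))\,h_l\ \text{ on }\Omega,\qquad h_l(\mu_m)=\mathbf 1_{l=m}.\tag{7}$$

We also require that, on $\Omega$, $|\chi|\ge1/K$, $|h_l|\le K$, and $\psi$ and the $h_l$ are $K$-Lipschitz.

The parameter $\sigma$ will be a rational approximation error, and powers of $K$ will be negligible in comparison. We write $X\lesssim Y$ or $X=\mathcal O(Y)$ for $\|X\|\le K^cY$ with an absolute exponent $c$. A number is *small* if it is at most $K^{-c}$ for a sufficiently large absolute $c$. The exponents hidden in $\lesssim$ never depend on $\sigma$ or on the choice of small parameters.

### 4.1 The rows

Fix a system, an integer $1\le R\le K$, and a small $\gamma>0$. Put $\eta=\gamma^3$. Work in

$$\mathbb R^R\oplus\mathbb R^{k+\ell+1}\oplus\mathbb R^\ell .$$

The first summand has orthonormal basis $e_1,\dots,e_R$. The second has orthonormal basis $f_0,f_1,\dots,f_k,g_1,\dots,g_\ell$, and $\Lambda$ is diagonal in this basis with entries $1,\lambda_1,\dots,\lambda_k,\mu_1,\dots,\mu_\ell$. Let $B$ be the matrix whose $l$th column is $g_l+\sum_j\beta_{jl}f_j$. Define

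$$\Gamma v=(0,Bv,v),\qquad \Lambda_0=\Lambda-\eta^2BB^\top\succeq I/(2K).$$

Choose a regular simplex $v_0,\dots,v_\ell\in\mathbb R^\ell$ with $\sum_jv_j=0$ and $\sum_jv_jv_j^\top=(\ell+1)I$. Choose an orthonormal basis $(o_i)$ of the second summand with $\langle o_i,f_0\rangle=(k+\ell+1)^{-1/2}$ for every $i$. There are $R$ *groups* of $\ell+1$ rows, together with $k+\ell+1$ *base rows*:

$$z_{rj}=\frac{e_r+\eta R^{-1/2}\Gamma v_j}{\sqrt{\ell+1}},\qquad z_i=\big(0,\ \Lambda_0^{1/2}o_i,\ -\eta^2B^\top\Lambda_0^{-1/2}o_i\big).\tag{8}$$

When the type does not matter, $z_i$ denotes any row. The off-diagonal blocks cancel in the sum of outer products, leaving

$$H=\sum_iz_iz_i^\top=I\oplus\Lambda\oplus\eta^2W,\qquad W=I+\eta^2B^\top\Lambda_0^{-1}B .\tag{9}$$

In particular $H\succeq\eta^2I$. The labels will be generated by

$$w^\circ=u+\eta\sum_{j=1}^kf_j,\qquad u=f_0+R^{-1/2}\sum_re_r .$$

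We have $Hu=u$, $\|u\|^2=2$, $\Gamma^\top u=0$, and $w^{\circ\top}Hw^\circ\le3$. Since $\Lambda_0f_0=f_0$, every row has $\langle z_i,u\rangle\ge K^{-c}$ for an absolute $c$.

### 4.2 What a reweighting changes

For multipliers $s\ge0$, put $\delta=s-\mathbf 1$ and

$$M=\sum_is_iz_iz_i^\top,\qquad E=M-H,\qquad \Delta=(\psi(M)-\psi(H))w^\circ .$$

Within group $r$, write uniquely $\delta_{rj}=\alpha_r+\langle c_r,v_j\rangle$. Let $\bar c$ be the mean of the $c_r$, and set

$$A=\eta R^{-1/2}\sum_re_r(c_r-\bar c)^\top,\qquad Q=\eta\sigma A^\top A,\qquad\kappa=\operatorname{tr}Q .$$

Write $A_l$ and $Q_l$ for the columns. The $(R-1)\ell$ degrees of freedom in $A$ do not affect the output to first order. The next lemma identifies their second-order effect.

**Lemma 4.2 (Local expansion).** *If $\|Eu\|$ is small, then*

$$\|Eu\|\lesssim\|\Delta\|+\kappa,\qquad \|E\|\lesssim\|\Delta\|+\eta,\tag{10}$$

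$$Eu=-\sum_lh_l(H)\,\Gamma Q_l+\mathcal O(\|\Delta\|+\eta\kappa).\tag{11}$$

*If in addition some $s_i=0$, then $\sigma\eta^3\lesssim\|\Delta\|+\kappa$.*

Every error term other than $\|\Delta\|$ carries the factor $\sigma$. This is why the final bound is linear in $\sigma$, as the sharp constant in (5) requires.

Put $g=\sum_lg_l$. By (7) and (11),

$$u^\top Eu=\mathcal O(\|\Delta\|+\eta\kappa),\qquad g^\top Eu=-\kappa+\mathcal O(\|\Delta\|+\eta\kappa).\tag{12}$$

We now choose the probabilities so that total weight detects the sum of squares $\kappa$:

$$p_i=\tfrac12\langle z_i,u-\gamma g\rangle\langle z_i,u\rangle .$$

These numbers are at least $K^{-c}$ for an absolute $c$. They sum to one, and

$$p^\top s-1=\tfrac12(u-\gamma g)^\top Eu .\tag{13}$$

The dataset is $x_i=z_i/\sqrt{p_i}$ with $y_i=\langle x_i,w^\circ\rangle$. The weights $a_i=p_is_i$ give $H_a=M$, $w_a-w_p=\Delta$, and $\sum_ia_i=p^\top s$.

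**Proposition 4.3 (Omitting a row costs weight or accuracy).** *There are absolute constants $c_1,c_2$ with the following property. Let $\Psi\ge1$ bound $|\psi|$ on $[0,K^{c_1}]$, and take $\gamma=(K\Psi)^{-c_2}$. Then, for every $s\ge0$,*

$$p^\top s-1+\gamma^{-11}\|\Delta\|\ \ge\ \begin{cases}\sigma\gamma^{11}&\text{if some }s_i=0,\\ 0&\text{otherwise.}\end{cases}\tag{14}$$

The inequality is global: it makes no assumption that $s$ is near $\mathbf 1$. Lemma 4.2 and Proposition 4.3 are proved in Appendix A.

### 4.3 Test systems from approximation errors

**Lemma 4.4 (Systems for regular filters).** *Let $\psi$ be regular with $0\le\psi\le1$, and let $\theta>0$. If $q\ge1$ and $\rho_q>0$, there is a $(q+1,q,\rho_q,K)$-system with*

$$40q^2\le K\le C(\psi,\theta)\,\rho_q^{-\theta}.$$

*If $q\ge2$ and $\nu_0>0$, there is also a $(q+1,q-1,\rho_q,K)$-system with $h_l(\nu_0)=0$ for all $l$. In both cases the identity in (7) holds on $[0,\infty)$, and $|h_l|,|h_l'|,|h_l''|\le K$ there.*

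If $\psi$ is hard to approximate by rational functions, the Hankel matrix of its Chebyshev coefficients has many large singular values. So does its matrix of divided differences. Two maximal-volume selections then supply the nodes. Appendix B gives the details.

## 5 Unrestricted weights and other losses

Proposition 4.3 uses the constraint on total weight. For gradient flow, dropping that constraint lets the selector choose a new stopping time as well. Let $\mathcal E^+_\psi(d,n)$ be the worst-case error when all nonnegative weights are allowed.

**Theorem 5.1 (Unrestricted weights).** *Let $\psi$ be regular and $\theta>0$. For $q\ge1$ and $d\ge3q+5$,*

$$\mathcal E^+_\psi\big(d,\,q(d-3q-2)\big)\ge c(\psi,\theta)\,\rho_{q+1}^{\,2+\theta}.$$

*Consequently (6) also holds for unrestricted weights.*

The proof adds one coordinate and one row. The output in the new coordinate, viewed as a function of the new row's weight, has an interior maximum. The full data attain this maximum up to a negligible error. Omitting any other row lowers the maximum or changes the other outputs. Appendix D contains the argument.

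For least squares, the moments limit every lower bound to order $d^2$. Other losses have no such limit.

**Proposition 5.2 (Logistic loss).** *For every $N$ there are $N$ uniformly weighted examples, with $x_i\in[1,2]$ and $y_i\in(0,1)$, and a time $\tau$, such that no other normalized weighting gives the same logistic gradient flow iterate at time $\tau$.*

*Proof.* Let $\operatorname{sig}(t)=1/(1+e^{-t})$. The flow starts at zero and has velocity $v_a=\sum_ia_iv_i$, where $v_i(w)=x_i(y_i-\operatorname{sig}(x_iw))$. Take distinct $x_i$ and put

$$v(w)=\tfrac14-\tfrac1N\sum_ix_i\big(\operatorname{sig}(x_iw)-\tfrac12\big).$$

Choose $w_1>0$ with $v>0$ on $[0,w_1]$, and define $y_i$ by $\int_0^{w_1}(v_i-v)/v^2=0$. As $w_1\to0$ we have $y_i\to\frac12+\frac1{4x_i}$, so we may assume $y_i\in(0,1)$. The mean of the $v_i$ differs from $v$ by a constant, which the defining integrals force to be zero. The full flow therefore reaches $w_1$ at time $\tau=\int_0^{w_1}1/v$.

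If a normalized $a$ does the same, then $v_a>0$ on $[0,w_1]$ and

$$0=\int_0^{w_1}\Big(\frac1{v_a}-\frac1v+\frac{v_a-v}{v^2}\Big)=\int_0^{w_1}\frac{(v_a-v)^2}{v_av^2}.$$

Thus $v_a=v$. The functions $\operatorname{sig}(x_iw)$ are independent modulo constants, because their complex poles nearest the origin have distinct moduli. Hence $a$ is uniform. □

## 6 Limitations

The lower bounds are worst-case statements, and we make no claim about typical data. Row norms are not bounded independently of $d$ and the accuracy. Theorem 3.2 does not cover nonsmooth filters such as a hard spectral cutoff. Two constants remain undetermined: the coefficient of $d^2$ in (2) lies between $1/12$ and $1/2$, and for unrestricted weights we obtain the constant in (5) only within a factor of two. Proposition 5.2 uses soft labels and normalized weights.

## References

[1] Mantis Discovery. Regression Coresets: Attainable Fits, Conditioning, and Reuse. Preprint, 2026.

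[2] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data Selection for ERMs. *COLT*, PMLR 291:2634–2665, 2025.

[3] A. Maalouf, I. Jubran, and D. Feldman. Fast and Accurate Least-Mean-Squares Solvers. *NeurIPS*, 2019.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan Sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[5] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-Optimal Coresets for Least-Squares Regression. *IEEE Transactions on Information Theory*, 59(10):6880–6892, 2013.

[6] L. C. Lau, R. Wang, and H. Zhou. Spectral Sparsification by Deterministic Discrepancy Walk. *SOSA*, 2025. arXiv:2408.06146.

[7] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026. Preprint.

[8] H. Avron and C. Boutsidis. Faster Subset Selection for Matrices and Applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4):1464–1499, 2013.

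[9] B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for Data-efficient Training of Machine Learning Models. *ICML*, 2020.

[10] Z. Borsos, M. Mutný, and A. Krause. Coresets via Bilevel Optimization for Continual Learning and Streaming. *NeurIPS*, 2020.

[11] F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *Journal of Complexity*, 23(1):52–72, 2007.

[12] A. Ali, J. Z. Kolter, and R. J. Tibshirani. A Continuous-Time View of Early Stopping for Least Squares Regression. *AISTATS*, 2019.

[13] S. Güttel. Rational Krylov approximation of matrix functions: Numerical methods and optimal pole selection. *GAMM-Mitteilungen*, 36(1):8–31, 2013.

[14] A. C. Antoulas and B. D. O. Anderson. On the scalar rational interpolation problem. *IMA Journal of Mathematical Control and Information*, 3:61–88, 1986.

[15] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39(6):1115–1193, 1984.

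[16] G. Gu. All optimal Hankel-norm approximations and their $L_\infty$ error bounds in discrete-time. *International Journal of Control*, 78:408–423, 2005.

[17] L. N. Trefethen and M. H. Gutknecht. The Carathéodory–Fejér method for real rational approximation. *SIAM Journal on Numerical Analysis*, 20(2):420–436, 1983.

[18] A. A. Gonchar and E. A. Rakhmanov. Equilibrium distributions and degree of rational approximation of analytic functions. *Mathematics of the USSR-Sbornik*, 62(2):305–348, 1989.

[19] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261:1–21, 1997.

[20] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

## A Proofs for the construction

We use two standard facts about symmetric matrices $H$ and $M=H+E$. First, if $Hv=\lambda v$, then $(M-\lambda I)v=Ev$, and so

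$$\varphi(M)v=\varphi(\lambda)v+\varphi[M,\lambda]\,Ev .\tag{15}$$

Here $\varphi[M,\lambda]$ is the function $\varphi[\,\cdot\,,\lambda]$ applied to $M$. Second, if $\varphi$ is $L$-Lipschitz on a set containing both spectra, summing the squared norms in (15) over an eigenbasis of $H$ gives

$$\|\varphi(M)-\varphi(H)\|_F\le L\|E\|_F .\tag{16}$$

### A.1 The local expansion

*Proof of Lemma 4.2.* Expanding (8) gives $E=E_1+A\Gamma^\top+\Gamma A^\top$, where

$$\begin{aligned}E_1={}&\sum_r\alpha_re_re_r^\top+\eta\big(\bar e(\Gamma\bar c)^\top+(\Gamma\bar c)\bar e^\top\big)\\&+\frac{\eta^2}{\ell+1}\sum_j\big(\bar\alpha+\langle\bar c,v_j\rangle\big)(\Gamma v_j)(\Gamma v_j)^\top+\sum_{i\text{ base}}\delta_iz_iz_i^\top .\end{aligned}$$

Here $\bar e=R^{-1/2}\sum_re_r$, and $\bar\alpha$ is the mean of the $\alpha_r$.

We first show that $Eu$ controls $E_1$. With $\pi=(k+\ell+1)^{-1/2}\Lambda_0^{1/2}\sum_{i\text{ base}}\delta_io_i$,

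$$Eu=\Big(R^{-1/2}\alpha,\ \ \pi+\eta B\bar c,\ \ \eta\bar c-\eta^2B^\top\Lambda_0^{-1}\pi\Big).$$

Adding $\eta^2B^\top\Lambda_0^{-1}$ times the second component to the third gives $\eta W\bar c$, and $W\succeq I$. Hence $\alpha$, $\eta\bar c$, $\pi$, and the base entries of $\delta$ are all $\mathcal O(\|Eu\|)$. It follows that

$$\|E_1\|\lesssim\|Eu\|,\qquad\eta\|\delta\|\lesssim\|Eu\|+\|A\|_F .\tag{17}$$

Since $c_r=(\ell+1)^{-1}\sum_js_{rj}v_j$ and $s\ge0$, we have $\|c_r\|\le(1+\alpha_r)\sqrt\ell$. Thus $A=\mathcal O(\eta)$, $\kappa\lesssim\eta^3$, and $\|E\|\lesssim\|Eu\|+\eta$. In particular $\|E\|\le1/K$. By (9) and $M\succeq0$, the spectrum of $M$ lies in $\Omega$.

For $j\ge1$ we have $Ef_j=E_1f_j+\sum_l\beta_{jl}A_l$. Apply (15) to $u$ and to each $f_j$. For any smooth $\varphi$, this gives

$$(\varphi(M)-\varphi(H))w^\circ=\varphi[M,1]Eu+\eta\sum_j\varphi[M,\lambda_j]E_1f_j+\eta\sum_lF_l^\varphi(M)A_l,\tag{18}$$

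where $F_l^\varphi=\sum_j\beta_{jl}\varphi[\,\cdot\,,\lambda_j]$. Moreover $HA_l=A_l$ and $\Gamma^\top A_l=0$, so

$$\eta\sigma(M-I)A_l=\eta\sigma EA_l=\Gamma Q_l+\mathcal O(\eta\|Eu\|).\tag{19}$$

Take $\varphi=\psi$. By (7), $F_l(M)=\sigma\chi(M)h_l(M)(M-I)$. Multiply (18) by $\chi(M)^{-1}$ and use (17) and (19):

$$Eu=-\sum_lh_l(M)\Gamma Q_l+\mathcal O(\|\Delta\|+\eta\|Eu\|).$$

Because $\eta$ is small, the last term can be absorbed on the left. This proves the first bound in (10), and the second follows from $\|E\|\lesssim\|Eu\|+\eta$. By (16), replacing $h_l(M)$ with $h_l(H)$ costs $\mathcal O(\|E\|\kappa)=\mathcal O(\|\Delta\|+\eta\kappa)$. This proves (11).

If some $s_i=0$, then $\|\delta\|\ge1$. Square the second bound in (17) and multiply by $\eta\sigma$ to obtain $\sigma\eta^3\lesssim\|Eu\|+\kappa$. Now apply (10). □

### A.2 The global inequality

*Proof of Proposition 4.3.* The claim is immediate if $p^\top s\ge1+\gamma^{11}$ or $\|\Delta\|\ge2\gamma^{11}$, so assume neither holds. The lower bound on $p_i$ gives $s_i\lesssim1$, and hence $\|M\|\le K^{c_1}$. This fixes $c_1\ge1$.

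By (13), $u^\top(M-I)u\le K^c\gamma$ for an absolute $c$. Since $\eta\Psi\le\gamma$,

$$(\psi(M)-\psi(1)I)u=\Delta-\eta(\psi(M)-\psi(H))\sum_{j\ge1}f_j=\mathcal O(\gamma).$$

The bound $|\chi|\ge1/K$ on $[0,1]$ implies

$$|\lambda-1|\le(\lambda-1)+2K|\psi(\lambda)-\psi(1)|\qquad(\lambda\ge0).$$

Apply this inequality to $M$ and evaluate the quadratic forms at $u$. We obtain $u^\top|M-I|u\lesssim\gamma$, and therefore

$$\|Eu\|^2=u^\top(M-I)^2u\le\|M-I\|\;u^\top|M-I|u\lesssim\gamma .$$

For large $c_2$, Lemma 4.2 applies. Equations (12) and (13), with $\eta=\gamma^3$, give

$$p^\top s-1=\tfrac12\gamma\kappa+\mathcal O(\|\Delta\|+\eta\kappa)\ge\tfrac14\gamma\kappa-K^c\|\Delta\| .$$

The left side of (14) is thus at least $\frac14\gamma(\kappa+\|\Delta\|)$, which is nonnegative. If some $s_i=0$, Lemma 4.2 bounds it below by $K^{-c}\sigma\gamma^{10}\ge\sigma\gamma^{11}$. □

## B From rational approximation to test systems

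Write $\mathsf s_j(\cdot)$ for singular values in decreasing order. We use the following consequence of the Hankel-norm error bound [15, 16]. Let $\mathcal G(z)=\sum_{j=1}^n\hat G_jz^{-j}$ have real coefficients, and let $\mathsf H=(\hat G_{i+j+1})_{0\le i,j<n}$, with coefficients beyond $n$ set to zero. For $q<n$, there is a real rational function $\mathcal R$ of degree at most $q$ such that

$$\sup_{|z|=1}|\mathcal G(z)-\mathcal R(z)|\le2n\,\mathsf s_{q+1}(\mathsf H).\tag{20}$$

*Proof of Lemma 4.4.* Put $\rho=\rho_q$ and $t=(\lambda-1)/(\lambda+1)$, so that $\psi(\lambda)=G(t)$. This change of variable preserves rational degree.

**Truncation.** Let $G_n=\sum_{j\le n}\hat G_jT_j$ be the truncated Chebyshev series of $G$. Since $G$ is smooth, $\|G-G_n\|_{C^4}$ decays faster than every power of $n$. For any $\theta'>0$ we can therefore choose $n\le C(\psi,\theta')\rho^{-\theta'}$, larger than any prescribed constant depending on $\psi$, such that

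$$\|G-G_n\|_{C^4}\le\rho n^{-5}.\tag{21}$$

The definition of $\rho$ forces $n>q$. Apply (20). The function $\hat G_0+\frac12(\mathcal R(z)+\mathcal R(1/z))$ is rational of degree at most $q$ in $t=(z+1/z)/2$. It approximates $G_n$ on $[-1,1]$ within the bound in (20). Hence $\mathsf s_{q+1}(\mathsf H)\ge\rho/(4n)$.

**Divided differences.** Let $t_1,\dots,t_n$ be the zeros of $T_n$, and let $\mathsf L=(G_n[t_i,t_j])_{i,j}$. With $\epsilon_0=1$ and $\epsilon_i=2$ for $i\ge1$, the Chebyshev polynomials satisfy

$$T_j[t,t']=\sum_{i=0}^{j-1}\epsilon_i\,U_{j-1-i}(t)\,T_i(t').$$

Thus $\mathsf L=\mathsf U\mathsf H\mathsf T^\top$, where $\mathsf U_{ij}=U_j(t_i)$ and $\mathsf T_{ij}=\epsilon_jT_j(t_i)$ for $0\le j<n$. The columns of $\mathsf T$ are orthogonal, with squared norms at least $n$. After row $i$ of $\mathsf U$ is multiplied by $\sqrt{1-t_i^2}\le1$, its columns are orthogonal, with squared norms at least $n/2$. Both matrices therefore have least singular value at least one, and $\mathsf s_{q+1}(\mathsf L)\ge\rho/(4n)$.

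**The nodes $\lambda_j$.** Let the columns of $V$ be the leading $q+1$ right singular vectors of $\mathsf L$. Choose a set $S$ of $q+1$ rows maximizing $|\det V_S|$. By Cramer's rule, the entries of $VV_S^{-1}$ have modulus at most one, so $\|V_S^{-1}\|\le n$. For $\beta$ supported on $S$,

$$\|\mathsf L\beta\|\ge\mathsf s_{q+1}(\mathsf L)\,\|V^\top\beta\|\ge\frac{\rho}{4n^2}\|\beta\| .$$

Put $\Phi_\beta=\sum_{j\in S}\beta_jG[\,\cdot\,,t_j]$ and $|\Phi|_*=\max_i|\Phi(t_i)|$. By (21), $\Phi_\beta$ is within $\rho n^{-4}\|\beta\|$ in $C^3$ of the polynomial of degree less than $n$ whose grid values are $\mathsf L\beta$. Consequently

$$\|\beta\|\le\frac{2n^3}\rho|\Phi_\beta|_*,\qquad\|\Phi_\beta\|_{C^3}\le n^{O(1)}|\Phi_\beta|_* .\tag{22}$$

The second bound uses the first, the Lebesgue constant of the Chebyshev grid, and Markov's inequality for derivatives. Let the $\lambda_j$ correspond to the $t_j$ with $j\in S$.

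**The nodes $\mu_l$.** By (22), the functions $\Phi_\beta$ form a space of dimension $q+1$. Choose a subspace of dimension $\ell=q$ on which $\Phi(0)=0$. For the second assertion of the lemma, choose instead a subspace of dimension $\ell=q-1$ on which also $\Phi[t(\nu_0),0]=0$.

Select $\ell$ grid points $t'_1,\dots,t'_\ell$ that maximize the absolute evaluation determinant on this subspace. The dual basis satisfies $\Phi_l(t'_m)=\mathbf 1_{l=m}$ and $|\Phi_l|_*=1$, again by Cramer's rule. In particular $t'_l\ne0$. Let $\mu_l$ correspond to $t'_l$. Every grid point satisfies $1-|t_i|\ge n^{-2}$, so all nodes lie in $[1/(2n^2),2n^2]$.

**Verification.** Let $\beta^{(l)}$ be the coefficient vector of $\Phi_l$. The change of variable gives $(1+\lambda_j)\psi[\lambda,\lambda_j]=(1-t)G[t,t_j]$. Hence

$$\sum_{j\in S}\beta^{(l)}_j(1+\lambda_j)\,\psi[\lambda,\lambda_j]=(\psi(\lambda)-\psi(1))\,\tilde h_l(\lambda),\qquad\tilde h_l=\frac{(1-t)\,\Phi_l[t,0]}{G[t,0]} .$$

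Regularity makes $G[t,0]$ smooth and strictly positive on $[-1,1]$. By (22), $\tilde h_l$ and its first two derivatives in $\lambda$ are bounded by $n^{O(1)}$. Also $\tilde h_l(\mu_m)=0$ for $m\ne l$, while $|\tilde h_l(\mu_l)|\ge1-t'_l\ge n^{-2}$. Set

$$h_l=\frac{\tilde h_l}{\tilde h_l(\mu_l)},\qquad\beta_{jl}=\frac{\rho\,\beta^{(l)}_j(1+\lambda_j)}{\tilde h_l(\mu_l)} .$$

Then (7) holds on $[0,\infty)$ with $\sigma=\rho$, and $|\beta_{jl}|\le n^{O(1)}$ by (22). Finally, $\psi'$ is bounded, and

$$\chi(\lambda)=\frac{G[t,0]}{1+\lambda}\ge\frac{c(\psi)}{1+\lambda}.\tag{23}$$

All requirements hold with $K=n^c$ for an absolute $c$. Take $\theta'=\theta/c$. □

## C Proofs of the size bounds

### C.1 Exact reproduction

*Proof of Theorem 3.1.* The upper bounds follow from Carathéodory's theorem, applied to the equations of Proposition 2.1 or to the moments $(H,b)$.

Suppose $\deg\psi\ge q$ and $2\le q\le d/3$. Replacing $\psi(\lambda)$ by $\psi(c\lambda)$ amounts to rescaling the features. By analyticity we may thus assume that $\psi'$ has no zero on $(0,2)$. Then $\chi$ has no zero on $[0,1]$, and its other zeros are isolated.

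Choose distinct positive $\lambda_1,\dots,\lambda_q$ that are not zeros of $\chi$. The functions $\psi[\,\cdot\,,\lambda_j]$ are linearly independent. Indeed, a dependence with coefficients $\beta_j$ would give

$$\psi(\lambda)=\frac{\sum_j\beta_j\psi(\lambda_j)/(\lambda-\lambda_j)}{\sum_j\beta_j/(\lambda-\lambda_j)},$$

which has degree at most $q-1$.

Their span contains a subspace of dimension $\ell=q-1$ whose elements vanish at $1$. By continuity, this subspace has independent evaluations at positive points $\mu_1,\dots,\mu_\ell$ with $\psi(\mu_l)\ne\psi(1)$. Choose its basis so that $F_l(\mu_m)=(\psi(\mu_l)-\psi(1))\mathbf 1_{l=m}$, and put $h_l=F_l[\,\cdot\,,1]/\chi$. These functions are smooth near $[0,1]$ and near the nodes. For sufficiently large $K\ge d$ we have a $(q,q-1,1,K)$-system.

Take $R=d-3q+1$. The dataset of Section 4 has dimension $d$ and $q(R+2)=q(d-3q+3)$ rows. An exact normalized weighting has $p^\top s=1$ and $\Delta=0$, so by (14) it uses every row. This proves (1). For (2), take $q=\lfloor d/6\rfloor+1$. □

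### C.2 The approximate upper bound

We use two published results.

(i) [6, Theorem 1.2] Let $A_i\succeq0$ be matrices of order $m$ with $\sum_iA_i\preceq I$, and let $\mathcal L$ be a subspace of coefficient vectors of codimension $O(m)$. There is $s\ge0$ with $O(m)$ nonzero entries such that $s-\mathbf 1\in\mathcal L$ and $\|\sum_i(s_i-1)A_i\|\le\frac12$.

(ii) [8] If $m>2d$ vectors $v_i\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top=I$, some set $S$ of at most $2d$ indices satisfies

$$\sum_{i\in S}v_iv_i^\top\succeq(1-2^{-1/2})^2\big(1+\sqrt{m/(2d)}\big)^{-2}I .$$

*Proof of (3).* Fix $\rho'>\rho_q$. Subtracting the value at zero from a nearly optimal approximant gives $\varphi$ of degree at most $q$ with $\varphi(0)=0$ and $|\psi-\varphi|\le2\rho'$. Impose the equations of Proposition 2.1 for $\varphi$, together with $\sum_ia_i=1$ and $\|y\|_a=\|y\|_p$. These are $qd+2$ affine equations satisfied by $p$.

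Apply (i) to the matrices $p_iH^{-1/2}x_ix_i^\top H^{-1/2}$, padded with zeros to order $qd$. This gives a solution $a'$ on $O(qd)$ rows with $H_{a'}\succeq H/2$. By (ii), at most $2d$ of these rows, with their weights in $a'$, already have covariance at least $H/(C'q)$ for an absolute $C'$. Keep those weights fixed and apply conic Carathéodory to the other rows. The resulting solution $a$ has at most $(q+2)d+2$ rows and satisfies $H\preceq C'qH_a$.

The learner with filter $\varphi$ has the same output for $a$ and $p$. Since $\|H_a^{-1/2}b_a\|\le\|y\|_a$,

$$\|H_a^{1/2}(\psi-\varphi)(H_a)H_a^{-1}b_a\|\le2\rho'\|y\|_p,$$

and the same holds with $p$ in place of $a$. Therefore $\operatorname{err}(a)\le2(1+\sqrt{C'q})\rho'$. Let $\rho'\downarrow\rho_q$. □

Friedland's recent theorem [7, Theorem 3.1] could replace (i) and (ii). It removes the factor $\sqrt q$ at the price of $O(d)$ more rows.

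### C.3 The approximate lower bound

Section 4 requires $R\le K$. Larger dimensions are reached by direct sums.

**Lemma C.1 (Counting incomplete blocks).** *Let $q,m\ge1$ and $d\ge m+3$. Suppose a block of dimension $d'$ has at least $(q+1)(d'-m)$ designated rows. Then $d$ can be split into $J$ block dimensions in $[m+3,\,4(q+1)m]$ so that every set of at most $q(d-m)$ rows omits a designated row from at least $J/(4q+2)$ blocks.*

*Proof.* Put $d_0=2(q+1)m$. If $d\le2d_0$, use one block. Otherwise use dimensions in $[d_0,2d_0]$. A block of dimension $d'$ then has at least $(q+\frac12)d'$ designated rows. The complete blocks have total dimension at most $qd/(q+\frac12)$. The others have total dimension at least $d/(2q+1)\ge Jd_0/(2q+1)$, and each contributes at most $2d_0$. □

*Proof of (4).* Scale $\psi$ so that $0\le\psi\le1$, and assume $\rho_q>0$. Take the $(q+1,q,\rho_q,K)$-system of Lemma 4.4, and take $\gamma$ from Proposition 4.3 with $\Psi=1$. A block of dimension $d'=R+3q+2$ has $(q+1)(d'-3q)$ rows. Split $d$ by Lemma C.1 with $m=3q$. Each block has $1\le R\le K$.

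Place the $J$ blocks in orthogonal subspaces. Give row $i$ of a block the probability $p_i/J$ and the feature vector $z_i\sqrt{J/p_i}$. Generate labels from the direct sum of the vectors $w^\circ$. The full covariance is the direct sum of the matrices (9), and $\|y\|_p^2\le3J$.

Write a normalized weighting as $a_i=s_ip_i/J$. The quantities $p^\top s$ then average to one over the blocks. If $a$ has at most $q(d-3q)$ rows, averaging (14) gives

$$\frac1J\sum_{j=1}^J\|\Delta_j\|\ge\frac{\rho_q\gamma^{22}}{4q+2}.$$

Since $H\succeq\eta^2I$, Cauchy–Schwarz yields

$$\operatorname{err}(a)\ge\frac{\rho_q\gamma^{25}}{\sqrt3\,(4q+2)}\ge\rho_qK^{-c}$$

for an absolute $c$. Applying Lemma 4.4 with $\theta/c$ in place of $\theta$ finishes the proof. □

## D Proof for unrestricted weights

Scale $\psi$ so that $0\le\psi\le1$, and assume $\rho_{q+1}>0$. Regularity implies that every derivative of $\psi$ is bounded on $[0,\infty)$.

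**Lemma D.1 (An interior maximum).** *There are $\beta_0\in\mathbb R$, $\varsigma\in\{-1,1\}$, and $\nu_0,c_0>0$, depending only on $\psi$, such that $S_0=\beta_0\psi+2\varsigma\chi$ satisfies*

$$S_0(\nu)\le S_0(\nu_0)-c_0\min\{1,(\nu-\nu_0)^2\}\qquad(\nu\ge0).$$

*Proof.* The compact curve $\mathcal C(\nu)=(\psi(\nu),\chi(\nu))$, $\nu\in[0,\infty]$, joins $(0,\psi(1))$ to $(\psi(\infty),0)$. If it lay on the line through these points, $\chi$ would be an affine function of $\psi$, forcing $\deg\psi\le1$. So part of the curve lies strictly on one side of that line.

Move a point $o$ far along the normal to the line, on the opposite side. A point $\mathcal C(\nu_0)$ farthest from $o$ is then not an endpoint, and $\mathbf n=\mathcal C(\nu_0)-o$ has nonzero second coordinate. Expanding $\|\mathcal C(\nu)-o\|^2\le\|\mathbf n\|^2$ gives

$$2\langle\mathbf n,\mathcal C(\nu)-\mathcal C(\nu_0)\rangle\le-(\psi(\nu)-\psi(\nu_0))^2 .$$

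Rescale $\mathbf n$ by a positive factor and use $\psi'>0$. □

*Proof of Theorem 5.1.* Lemma 4.4 gives a $(q+2,q,\sigma,K)$-system with $\sigma=\rho_{q+1}$ and $h_l(\nu_0)=0$. Enlarge $K$, if necessary, to absorb the constants depending on $\psi$. Use the rows (8) with $\gamma=K^{-c}$ for a large absolute $c$. Add a unit vector $e$ in a new coordinate, and set

$$\xi=\varsigma u+\gamma\sum_l(\nu_0-\mu_l)g_l,\qquad\zeta=\sigma\eta^4,$$

$$\hat z_i=z_i+\zeta\langle z_i,\xi\rangle e,\qquad\hat w=w^\circ+\zeta\beta_0e .$$

The block consists of the rows $\hat z_i$, each with multiplier one, and the row $e$ with multiplier $\nu_0$. Labels are generated by $\hat w$. General multipliers $(s,\nu)\ge0$ give the covariance

$$\hat M=(M\oplus\nu)+V,\qquad V=\zeta(M\xi e^\top+e\xi^\top M)+\zeta^2(\xi^\top M\xi)ee^\top,$$

and the output $\psi(\hat M)\hat w$. We claim that if some $s_i=0$, this output is at distance more than $\zeta^2$ from the full output. Suppose that it is not.

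**The multipliers $s$ are bounded.** The full output is $\psi(1)u+\mathcal O(\eta)$, and $|\psi|\le1$. Hence $(\psi(\hat M)-\psi(1)I)u=\mathcal O(\eta)$. Put $u'=2(\hat M+I)^{-1}u$. By (23),

$$u-u'=(\hat M-I)(\hat M+I)^{-1}u=\mathcal O(\eta).$$

Thus $\langle\hat z_i,u'\rangle\ge\frac12\langle z_i,u\rangle$ for every $i$. On the other hand,

$$\sum_is_i\langle\hat z_i,u'\rangle^2\le u'^\top\hat Mu'\le\|u\|^2 .$$

It follows that $M=\mathcal O(1)$ and $V=\mathcal O(\zeta)$, whatever the value of $\nu$.

**The old coordinates.** By (16), $\psi(\hat M)=\psi(M\oplus\nu)+\mathcal O(\zeta)$. Comparing the two outputs gives $\Delta=\mathcal O(\zeta)$. We also get $(\psi(M)-\psi(1)I)u=\mathcal O(\eta)$, so $Eu=\mathcal O(\eta)$ by (23). Lemma 4.2 applies. Since $\zeta=\eta\cdot\sigma\eta^3$, it gives

$$\|E\|\lesssim\eta,\qquad\sigma\eta^3\lesssim\kappa,\qquad\|\Delta\|\lesssim\zeta\lesssim\eta\kappa .\tag{24}$$

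**The new coordinate.** The functions $\psi[\,\cdot\,,\nu]$ are bounded and Lipschitz uniformly in $\nu$. Apply (15) to the eigenvector $e$ of $M\oplus\nu$, and then apply (16):

$$e^\top\psi(\hat M)\hat w=\zeta S(M,\nu)+\mathcal O(\zeta^2),\qquad S(M,\nu)=\beta_0\psi(\nu)+\xi^\top M\psi[M,\nu]w^\circ .$$

The vectors $u$, $f_1,\dots,f_k$, and $g_1,\dots,g_\ell$ are orthogonal eigenvectors of $H$, so $S(H,\nu)=S_0(\nu)$. Closeness of the outputs therefore implies

$$S(M,\nu)=S_0(\nu_0)+\mathcal O(\zeta).\tag{25}$$

By (16) and (24), $S(M,\nu)=S_0(\nu)+\mathcal O(\eta)$ uniformly in $\nu$. As $\eta=\gamma^3$, Lemma D.1 and (25) force $|\nu-\nu_0|\le\gamma$.

**The second-order term.** Let $\varphi=\psi[\,\cdot\,,\nu]$. Since $\lambda\varphi(\lambda)=\psi(\lambda)-\psi(\nu)+\nu\varphi(\lambda)$,

$$S(M,\nu)-S_0(\nu)=\xi^\top\Delta+\nu\,\xi^\top(\varphi(M)-\varphi(H))w^\circ .\tag{26}$$

Divided differences commute. Together with (7), this gives

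$$\varphi[\,\cdot\,,1]=\chi[\,\cdot\,,\nu],\qquad F_l^\varphi[\,\cdot\,,1]=\sigma\,(\chi h_l)[\,\cdot\,,\nu].$$

In (18), write $F_l^\varphi(M)A_l=F_l^\varphi(1)A_l+F_l^\varphi[M,1]EA_l$. The first term is orthogonal to $\xi$. Use (17) and (19), and replace $M$ by $H$ with the help of (10), (16), and (24). The result is

$$\xi^\top(\varphi(M)-\varphi(H))w^\circ=\xi^\top\Big(\chi[H,\nu]Eu+\sum_l(\chi h_l)[H,\nu]\,\Gamma Q_l\Big)+\mathcal O(\eta\kappa).$$

Substitute (11) and use the product rule $(\chi h)[\lambda,\nu]=\chi[\lambda,\nu]h(\lambda)+\chi(\nu)h[\lambda,\nu]$. Since $\Gamma^\top u=0$, the right side becomes

$$\gamma\chi(\nu)\sum_{l,m}(\nu_0-\mu_m)\,h_l[\mu_m,\nu]\,Q_{ml}+\mathcal O(\eta\kappa).$$

Because $h_l(\nu_0)=0$ and $|\nu-\nu_0|\le\gamma$, we have $(\nu_0-\mu_m)h_l[\mu_m,\nu]=-\mathbf 1_{l=m}+\mathcal O(\gamma)$. Also $|Q_{ml}|\le\kappa$. Equation (26) now reads

$$S(M,\nu)=S_0(\nu)-\gamma\nu\chi(\nu)\kappa+\mathcal O(\gamma^2\kappa).$$

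Here $S_0(\nu)\le S_0(\nu_0)$, the factor $\nu\chi(\nu)$ is bounded below near $\nu_0$, and $\kappa>0$. Since $\zeta\lesssim\gamma^3\kappa$, this contradicts (25). The claim is proved.

**Direct sums.** A block has dimension $d'=R+3q+4$ and at least $(q+1)(d'-3q-2)$ rows $\hat z_i$. Its full covariance is at least $\eta^2I/4$, and its labels have weighted squared norm at most $3$. Split $d$ by Lemma C.1 with $m=3q+2$. Give the rows uniform probabilities, and rescale them so that the full covariances are unchanged.

Any weighting on at most $q(d-3q-2)$ rows has output error more than $\zeta^2$ in at least $J/(4q+2)$ blocks. Hence

$$\operatorname{err}(a)\ge\frac{\eta\zeta^2}{2\sqrt{3(4q+2)}}\ge\rho_{q+1}^2K^{-c'}$$

for an absolute $c'$. The bound on $K$ in Lemma 4.4 gives the stated inequality. The choice of $q$ in the proof of (6) then gives the unrestricted lower bound for gradient flow, and the upper bound is inherited from normalized weights. □
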